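# Sparse Learning-to-Rank via an Exact Quadratic Program of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—The FenchelRank algorithm of Lai et al. minimizes a pairwise squared hinge loss over an $\ell_1$-ball. Its primal-dual formulation has one nonnegative variable for every comparable pair of documents. We determine how far this number can be reduced without changing the loss. Consider a query with $n$ documents and at most five relevance grades, and let $\nu\ge1$ be the number of documents outside the most common grade. We prove that the smallest convex quadratic program whose value equals the loss for all score vectors has $\Theta(n\log(\nu+1))$ inequality constraints. For a balanced query, $\Theta(n^2)$ pair constraints can thus be replaced by $\Theta(n\log n)$ constraints, and by no fewer. For an arbitrary number $G$ of grades, our upper bound has an extra factor $\log G$. Its constant is very large, and we do not claim a faster training algorithm.

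**Index Terms**—Learning-to-rank, sparse models, squared hinge loss, extended formulations, lower bounds

## 1 Introduction

Pairwise learning-to-rank charges a loss for every two documents of a query that have different relevance grades. A query with $n$ documents can generate $\Theta(n^2)$ such pairs. Lai et al. [1] obtain sparse rankers by minimizing the pairwise squared hinge loss under an $\ell_1$ constraint. Their algorithm, line search and stopping criterion are all expressed through a matrix with one row per pair and a nonnegative vector with one entry per pair.

Sorting allows the loss to be evaluated without listing the pairs. It does not by itself give a smaller convex program, because the sorted order depends on the unknown model. This paper asks how many constraints an exact program needs.

An example suggests that there is room for improvement. Arrange the pairs of a query with two grades in a grid, with both sides sorted by score. The pairs with positive loss form a staircase region. Away from its boundary the loss is either zero or an ordinary quadratic, and the boundary passes through only $O(n)$ pairs. However, the curvature of the loss changes across a separate hyperplane for every pair. An exact program has to reproduce all of these changes while remaining convex.

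We make three contributions. 1) For a query with $G\ge2$ grades and $\nu$ documents outside its largest grade, we construct an exact convex quadratic program with $O(n\log(\nu+1)\log G)$ variables and inequalities. 2) We prove that $\Omega(n\log(\nu+1))$ inequalities are necessary when $G\le5$, which is the setting of [1]. The two bounds then match up to a constant for all grade sizes. 3) We show that the lower bound also holds for the training objective itself, on a data set with $n+1$ binary features and an $\ell_1$-ball of radius two. Most of the work lies in the construction. The lower bound is a counting argument.

## 2 Related Work

Two lines of work bear on our question.

The first reduces the cost of pairwise losses. Ranking SVM [2] has one constraint per pair. Joachims [3] rewrote it with exponentially many constraints that can be separated by sorting. Chapelle and Keerthi [4], Airola et al. [5], and Lee and Lin [6] gave fast procedures for evaluating the hinge or squared hinge loss and its derivatives. These results give fast oracles rather than small programs. For the untruncated square loss, Ying et al. [7] removed the pairs with a constant number of auxiliary variables. That loss is a single polynomial. For the squared hinge loss, we know of no published exact program with $o(n^2)$ inequalities on balanced queries.

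The second line studies extended formulations. Goemans [8] described the permutahedron with $O(n\log n)$ inequalities by relaxing a sorting network, and proved optimality by counting faces. Kaibel and Pashkovich [9] generalized his construction to reflection relations, and Lim and Wright [10] applied it to permutation problems. Hertrich and Loho [11] derived extended formulations from input-convex networks.

We use Goemans' relaxation to sort each side of the grid, and we adapt his counting argument. Reflections do not handle the interaction of the two sides, because the squared hinge is not symmetric in its two documents. For that part we build on two older ideas. Products of linear constraints give valid quadratic inequalities, as in the work of Sherali and Adams [12]. Terms that vanish at the relevant points can make an objective convex, as in the work of Hammer and Rubin [13] and Billionnet et al. [14].

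The only external theorem in our proofs is the existence of sorting networks with $O(n\log n)$ comparators [15].

## 3 Notations

For a real number $t$, let $t_+=\max(t,0)$ and $t_-=t_+-t$. The Euclidean norm of a vector or array is $\|\cdot\|$. The length of an interval $\Delta$ is $|\Delta|$, which is zero if $\Delta$ is empty. A *quadratic* is a polynomial of degree at most two. All constants in $O(\cdot)$ are absolute. Table 1 collects the main symbols.

**TABLE 1. List of Notations**

| Notation | Meaning |
|---|---|
| $n,\ G,\ \nu$ | numbers of documents, of grades present, and of documents outside the largest grade |
| $p,\ m,\ r$ | number of pairs, number of features, radius of the $\ell_1$-ball |
| $F(x,y)$ | $\sum_{i,j}(x_i-y_j)_+^2$ |
| $A\succeq B$ | $A-B$ becomes convex after adding a penalty (Section 5.2) |
| $f(R),\ E(R),\ W(R)$ | loss, energy and output energy of a record $R$ (Section 5.3) |
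| $g$ | the constant $2^{22}$ |

## 4 Problem Statement

The loss of a query with score vector $s\in\mathbb R^n$ is

$$\ell(s)=\sum_{(i,j):\ \mathrm{grade}(i)>\mathrm{grade}(j)}(1-s_i+s_j)_+^2 .$$

With two grades, this is $F(x,y)$, where $x$ lists the scores of the lower grade plus one and $y$ lists the scores of the higher grade. The training problem of [1] is

$$\min_{\|w\|_1\le r}\ \frac1p\sum_q\ell_q(s_q(w)),\tag{1}$$

where the scores $s_q(w)$ of query $q$ are linear in $w\in\mathbb R^m$. FenchelRank pairs it with the problem [1, Eq. (11)]

$$\min_{d\in\mathbb R^p,\ d\ge0}\ \frac{p}{4r^2}\|d\|^2-\frac1r\|d\|_1+\|d^TK\|_\infty ,$$

where $K$ is the matrix of pairwise feature differences. Up to scaling, $d$ consists of the multipliers of the inequalities in

$$\ell(s)=\min\{\|T\|^2:\ T_{ij}\ge1-s_i+s_j\ \text{for all comparable pairs}\}.$$

We allow any representation of this general kind.

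**Definition 1.** *A formulation of a function $\varphi$ on $D\subseteq\mathbb R^n$ consists of a polyhedron $P$, given by linear equations and $N$ linear inequalities, and a quadratic $Q$ that is convex on the solution space of the equations, such that*

$$\varphi(s)=\min\{Q(s,\zeta):(s,\zeta)\in P\}\qquad\text{for all }s\in D.$$

*Its size is $N$. Unless stated otherwise, $D=\mathbb R^n$.*

Composing $Q$ with an affine projection makes it convex on the whole space. The size is also the number of sign-constrained variables in the Lagrangian dual.

## 5 Our Construction

### 5.1 Overview

We construct a formulation of $F(x,y)$ for $x,y\in\mathbb R^n$, where $n=2^L-1$. Cut the sorted grid into squares of side $\kappa$. On each diagonal, only a bounded number of squares can be near the boundary of the staircase. We encode each square by a *record*, which is zero when the square is far from the boundary. Records on the same diagonal can then be added and processed together. This costs $O(n)$ inequalities at each scale.

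The terms that account for these operations are not convex. We compensate for them with the convexity supplied by pairs inside the staircase. Algorithm 1 lists the steps.

**Algorithm 1. Construction of the formulation**

1. Sort $x$ and $y$ by relaxed sorting networks.
2. Cut the grid into dyadic boxes. Treat thin boxes directly, and give each remaining box a *root* record.
3. Split every root into smaller records, called its *children*.
4. For $\kappa=\dots,g^2,g,1$, merge the children of size $\kappa$ that have the same *color*. Split each merged record into children of size $\kappa/g$, or treat it directly if $\kappa=1$.
5. Add up the resulting quadratics, and add a penalty that makes the sum convex.

### 5.2 Properties of Penalties

We build the polyhedron $P$ step by step. Each new variable has an *intended value*, which is a function of the input. For every input these values form an *intended point*, and every constraint that we add is satisfied by all intended points.

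A *penalty* is a quadratic that is nonnegative on $P$ and zero at all intended points. For quadratics $A$ and $B$, write

$$A\succeq B\quad\text{if }A-B+Z\text{ is convex for some penalty }Z.$$

Convexity and identities are always understood on the solution space of the equations.

Such relations can be added, chained and multiplied by nonnegative numbers. They remain true when variables and constraints are added. They include all inequalities between quadratic forms that hold on the whole space, such as the Cauchy–Schwarz inequality. A penalty may be dropped from the left side: if $A+Z\succeq B$, then $A\succeq B$.

A *gate* for an affine function $t$ is a variable $\gamma$ with constraints $\gamma\ge0$ and $\gamma\ge t$, and with intended value $t_+$.

**Lemma 1.**

(a) *A gate satisfies $t^2\succeq\gamma^2$.*

(b) *If affine functions $t_c$ are nonnegative on $P$ and at most one is nonzero at each intended point, then $\sum_c t_c^2\succeq(\sum_c t_c)^2$.*

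(c) *If $Q\ge\varphi$ on $P$, with equality at the intended points, and $Q\succeq0$, then $\varphi$ has a formulation with polyhedron $P$.*

**Proof.** For (a), $\gamma(\gamma-t)$ is a penalty, and $t^2-\gamma^2+2\gamma(\gamma-t)=(\gamma-t)^2$. For (b), the cross terms are penalties. For (c), use the objective $Q+Z$, where $Z$ is a penalty that makes it convex. □

### 5.3 Splitting a Record

**Definition 2.** *A record is a triple $R=(X,Y,\lambda)$ whose entries are affine in the variables. The vectors $X$ and $Y$ are indexed by intervals of integers. Throughout $P$, the vector $X$ is nonincreasing, $Y$ is nondecreasing, and all their entries lie in $[0,\lambda]$. Each index interval has a distinguished subinterval, its core. If the core sizes are $I$ and $J$, put $k=\min(I,J)$ and*

$$f(R)=\sum_{i,j\ \mathrm{in\ the\ cores}}(X_i-Y_j)_+^2,\qquad E(R)=\|X\|^2+\|Y\|^2+k\lambda^2 .$$

*A record of size $\kappa$ has both index intervals equal to $[-\kappa,2\kappa)$ and both cores equal to $[0,\kappa)$.*

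Every root and merged record comes with *output* variables $\rho\in\mathbb R^I$ and $\sigma\in\mathbb R^J$. Their intended values are the row means and column means of the core array $(X_i-Y_j)_+$. Put

$$W(R)=J\|\rho\|^2+I\|\sigma\|^2 .$$

Every child of size $\kappa$ comes with nonnegative *residual* variables $\omega\in\mathbb R^{2\kappa}$, one for each core row and column. For a row or column with differences $\delta=X_i-Y_j$, the intended value is $\min(\sum\delta_+,\sum\delta_-)$. At intended points, therefore,

$$\sum\delta_+=\omega+\Big(\sum\delta\Big)_+,\qquad \sum\delta_-=\omega+\Big(\sum\delta\Big)_- .\tag{2}$$

We now define the children. Suppose that $4\kappa$ divides $I$ and $J$, that the cores start at multiples of $\kappa$, and that each core has at least $2\kappa$ further indices on either side. *Block* $\alpha$ is the index set $[\alpha\kappa,(\alpha+1)\kappa)$. Let $\bar X_\alpha$ and $\bar Y_\beta$ denote block means. For core blocks $\alpha$ and $\beta$, put

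$$\Delta_{\alpha\beta}=[\bar X_{\alpha+2},\bar X_{\alpha-2}]\cap[\bar Y_{\beta-2},\bar Y_{\beta+2}].\tag{3}$$

The child $R_{\alpha\beta}$ is a record of size $\kappa$. Its intended value is obtained by applying the nondecreasing map

$$t\mapsto|\Delta_{\alpha\beta}\cap[0,t]|$$

to the entries of $X$ in blocks $\alpha-1,\alpha,\alpha+1$, to the entries of $Y$ in blocks $\beta-1,\beta,\beta+1$, and to $\lambda$. Its indices are then shifted so that its cores start at zero.

**Lemma 2 (Splitting).** *With $O(IJ/\kappa)$ new variables and inequalities, one obtains the children of $R$ and a quadratic $A$ such that*

$$f(R)\le A+\sum_{\alpha,\beta}f(R_{\alpha\beta})\tag{4}$$

*on $P$, with equality at the intended points, and*

$$A+2880\kappa E(R)+\frac1{2k}\sum_{\alpha,\beta}\|\omega^{\alpha\beta}\|^2\ \succeq\ \frac{W(R)}6+2\kappa\sum_{\alpha,\beta}E(R_{\alpha\beta}).\tag{5}$$

**Proof.** *Step 1: Variables and penalties.* Divide the children into 16 classes according to $\alpha$ and $\beta$ modulo 4, and fix one class.

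The intervals $[\bar X_{\alpha+2},\bar X_{\alpha-2}]$ of this class are adjacent. Together with two end intervals, they partition $[0,\lambda]$. Write the endpoints as $0=u_0\le\dots\le u_H=\lambda$, and call $[u_{h-1},u_h]$ *row* $h$. The row belonging to $\alpha$ *owns* the $3\kappa$ indices in blocks $\alpha-1,\alpha,\alpha+1$. The corresponding entries of $X$ lie in that row. The two end rows own no indices. Define *columns* from $Y$ in the same way, with endpoints $0=v_0\le\dots\le v_{H'}=\lambda$.

For each *cell* $c=(h,l)$, let $\Delta_c$ be the intersection of row $h$ and column $l$. Introduce a variable $\lambda_c\ge0$, variables $X_i^c$ for the indices owned by row $h$, and variables $Y_j^c$ for those owned by column $l$. Their intended values are

$$|\Delta_c|,\qquad|\Delta_c\cap[0,X_i]|,\qquad|\Delta_c\cap[0,Y_j]| .$$

Require $X^c$ to be nonincreasing and $Y^c$ nondecreasing, with entries in $[0,\lambda_c]$. Also require

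$$\begin{aligned}\sum_l\lambda_{hl}&=u_h-u_{h-1},&\quad\sum_lX_i^{hl}&=X_i-u_{h-1},\\ \sum_h\lambda_{hl}&=v_l-v_{l-1},&\quad\sum_hY_j^{hl}&=Y_j-v_{l-1}.\end{aligned}\tag{6}$$

The cells whose row and column both own indices are the children in this class. There are $O(IJ/\kappa^2)$ cells, and each costs $O(\kappa)$.

Say that $(h,l)$ and $(h',l')$ *cross* if $(h-h')(l-l')<0$. The rows put the intervals of two crossing cells in one order, and the columns put them in the opposite order. Hence they cannot both have positive length. The following are therefore penalties:

$$Z_\lambda=\sum_{\{c,c'\}\ \mathrm{crossing}}\lambda_c\lambda_{c'},$$

$$Z_X=\sum_{h,i}\sum_{l<l'}(\lambda_{hl}-X_i^{hl})X_i^{hl'},\qquad Z_Y=\sum_{l,j}\sum_{h<h'}(\lambda_{hl}-Y_j^{hl})Y_j^{h'l}.$$

For $Z_X$, note that $X_i^{hl'}>0$ at an intended point forces $X_i>v_l$, and thus $X_i^{hl}=\lambda_{hl}$. The case of $Z_Y$ is symmetric. Let $Z$ be the sum of $Z_X+Z_Y+\kappa Z_\lambda$ over all 16 classes.

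*Step 2: Proof of (4).* Let $(i,j)$ be a core pair of the child $c=(h,l)$. Put $\delta_{ij}=X_i^c-Y_j^c$ and

$$\begin{aligned}e_{ij}&=\sum_{l'>l}X_i^{hl'}+\sum_{h'<h}(\lambda_{h'l}-Y_j^{h'l})+\sum_{h'<h,\ l'>l}\lambda_{h'l'},\\ e'_{ij}&=\sum_{l'<l}(\lambda_{hl'}-X_i^{hl'})+\sum_{h'>h}Y_j^{h'l}+\sum_{h'>h,\ l'<l}\lambda_{h'l'}.\end{aligned}$$

Both are nonnegative on $P$, and (6) gives $X_i-Y_j=\delta_{ij}+e_{ij}-e'_{ij}$. Hence

$$(X_i-Y_j)_+\le(\delta_{ij})_++e_{ij}.\tag{7}$$

At intended points equality holds, because the right side adds up the lengths of $\{t:Y_j<t<X_i\}$ inside the individual cells.

Put $z_{ij}=\delta_{ij}+e_{ij}$. Omitting indices, we have

$$(\delta_++e)^2=z^2-\delta^2+\delta_+^2+2e\delta_- .$$

Now $\delta_-$ is at most each of $\lambda_c-X_i^c$, $Y_j^c$ and $\lambda_c$. Apply these three bounds to the three sums in $e$, respectively. Summing over all core pairs gives $0\le\sum e\delta_-\le\kappa Z$. Thus (4), including its equality case, holds with

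$$A=\|z\|^2-\|\delta\|^2+2\kappa Z .$$

*Step 3: Energy of the children.* Fix a class again. A *track* is a family $0\le\xi^c\le\lambda_c$ of one of two kinds. In the first kind, $\xi^c=X_i^c$, where $i$ has a fixed position among the indices owned by the row of $c$, and $\xi^c=0$ in the end rows. In the second kind, $\xi^c=\lambda_c$. Put

$$\xi_h=u_{h-1}+\sum_l\xi^{hl},\qquad Z_\xi=\sum_h\sum_{l<l'}(\lambda_{hl}-\xi^{hl})\xi^{hl'},\qquad U=\sum_hu_h^2+\sum_lv_l^2 .$$

We claim that

$$2\sum_h(\xi_h^2-u_{h-1}^2)+4Z_\xi+4U+4Z_\lambda\ \succeq\ \sum_c(\xi^c)^2 .\tag{8}$$

For $c=(h,l)$ and $2\le t\le H+H'+2$, define

$$\eta_c=u_{h-1}+\sum_{l'<l}\lambda_{hl'},\qquad\theta_t=\sum_{h+l<t}\lambda_{hl},\qquad\hat\xi_t=\sum_{h+l=t}\xi^{hl}.$$

Expanding $\xi_h^2$ gives

$$\sum_h(\xi_h^2-u_{h-1}^2)+2Z_\xi=\sum_c(\xi^c)^2+2\sum_c\xi^c\eta_c .\tag{9}$$

We use three further penalties.

- Let $Z_1=Z_\lambda+\sum_c\xi^c(\theta_{h+l}-\eta_c)$. By (6), $\theta_{h+l}-\eta_c$ is a signed sum of the variables $\lambda_{c'}$ of cells that cross $c$. Negative signs occur only when $h'<h$. Since $0\le\xi^c\le\lambda_c$, the term $Z_\lambda$ covers all negative terms. So $Z_1$ is a penalty.
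- Let $Z_2=\sum_t\theta_t^2-U-2Z_\lambda$. Expand $\sum_t\theta_t^2-U$ over ordered pairs of cells. The coefficient of $\lambda_c\lambda_{c'}$ is $\max(h,h')+\max(l,l')-\max(h+l,h'+l')$. It is at least one if the cells cross, and zero otherwise. So $Z_2$ is a penalty.
- Let $Z_3=\sum_t\hat\xi_t^2-\sum_c(\xi^c)^2$. Distinct cells with the same $h+l$ cross, so $Z_3$ is a penalty.

By (9), the left side of (8), minus its right side, plus $4Z_1+4Z_2+Z_3$, equals $\sum_t(\hat\xi_t+2\theta_t)^2$. This proves (8).

Sum (8) over the $3\kappa$ tracks of the first kind, their $3\kappa$ counterparts for $Y$, and $\kappa$ copies of the track of the second kind. We obtain

$$2\|X\|^2+2\|Y\|^2+2\kappa\lambda^2+28\kappa U+4Z_X+4Z_Y+28\kappa Z_\lambda\ \succeq\sum_{\text{children in the class}}E(R_{\alpha\beta}).$$

The endpoints other than $0$ and $\lambda$ are means of distinct blocks. Hence

$$\kappa U\preceq\|X\|^2+\|Y\|^2+2\kappa\lambda^2 .$$

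Since $k\ge2\kappa$, the first four terms on the left are together $\preceq30E(R)$. Drop $24\kappa Z_\lambda$ and sum over the classes. With $S=\sum_{\alpha,\beta}E(R_{\alpha\beta})$, this gives

$$480E(R)+4Z\succeq S .$$

Multiply by $6\kappa$ and drop $22\kappa Z$. Since $\|\delta\|^2\preceq2\kappa S$, we conclude that

$$A+2880\kappa E(R)\succeq\|z\|^2+\|\delta\|^2+2\kappa S .\tag{10}$$

*Step 4: Outputs.* Let $i$ be a core index in block $\alpha$. For each core block $\beta$, introduce a gate $\gamma_i^\beta$ for $-\sum_{j\in\text{block }\beta}\delta_{ij}$. Impose

$$J\rho_i=\sum_jz_{ij}+\sum_\beta\gamma_i^\beta+\sum_\beta\omega_i^{\alpha\beta}.$$

The intended points satisfy this equation by (2) and the equality in (7), since $\delta_++e=z+\delta_-$.

If the intended value of $\omega_i^{\alpha\beta}$ is positive, then $X_i$ lies strictly between two entries of $Y$ in block $\beta$. This happens for at most one $\beta$. Cauchy–Schwarz and Lemma 1(a),(b) now give

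$$J\rho_i^2\preceq3\sum_jz_{ij}^2+3\sum_j\delta_{ij}^2+\frac3k\sum_\beta(\omega_i^{\alpha\beta})^2 .$$

Treat $\sigma$ symmetrically and sum. Then

$$W(R)\preceq6\|z\|^2+6\|\delta\|^2+\frac3k\sum_{\alpha,\beta}\|\omega^{\alpha\beta}\|^2 .$$

Together with (10), this proves (5). □

### 5.4 Merging Records

**Lemma 3 (Merging).** *Let $R_c$ be a nonempty family of children of size $\kappa$, at most one of which is nonzero at each intended point. Put*

$$\hat R=\sum_cR_c,\qquad M=\kappa E(\hat R)-\kappa\sum_cE(R_c).$$

*Then*

$$\sum_cf(R_c)\le M+f(\hat R)\tag{11}$$

*on $P$, with equality at the intended points. With $O(\kappa)$ new variables and inequalities per child,*

$$M+\frac{W(\hat R)}6+2\kappa\sum_cE(R_c)\ \succeq\ \frac\kappa2E(\hat R)+\frac1{2g\kappa}\sum_c\|\omega^c\|^2 .\tag{12}$$

**Proof.** Fix a core pair, and let $\delta_c$ be its difference in $R_c$, so that $|\delta_c|\le\lambda_c$. Put $a=\sum_c(\delta_c)_+$ and $b=\sum_c(\delta_c)_-$. Then

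$$\sum_c(\delta_c)_+^2\le a^2\le(a-b)_+^2+2ab\le\Big(\sum_c\delta_c\Big)_+^2+2\sum_{c<c'}\lambda_c\lambda_{c'} .$$

There are $\kappa^2$ core pairs. All record entries are nonnegative, so $M\ge2\kappa^2\sum_{c<c'}\lambda_c\lambda_{c'}$. This proves (11). Equality is immediate when at most one record is nonzero.

For (12), let $\rho,\sigma$ be the outputs of $\hat R$. Define $\hat\omega_i$ as $\kappa\rho_i$ minus a gate for $\sum_j(\hat X_i-\hat Y_j)$, where the sum is over the core. Do the same for the columns. By (2), the intended value of $\hat\omega$ is the residual of $\hat R$. Lemma 1(a) and Cauchy–Schwarz give

$$\|\hat\omega\|^2\preceq2\kappa W(\hat R)+8\kappa^2E(\hat R).$$

Impose $\sum_c\omega^c=\hat\omega$ and $\omega^c\le\kappa\lambda_c$ coordinatewise. The intended points satisfy these constraints. Fix one coordinate, write $a_c$ for that coordinate of $\omega^c$, and put $b_c=\kappa\lambda_c$. Let $\hat a$ and $\hat b$ be their sums over $c$. Then

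$$\Pi=\sum_c(b_c-a_c)(\hat a-a_c)$$

is a penalty: at an intended point, the first factor vanishes for a zero record and the second vanishes for the nonzero record. Moreover,

$$3\hat a^2+\hat b^2+\sum_cb_c^2-\sum_ca_c^2+2\Pi=(\hat a+\hat b)^2+\sum_c(a_c-b_c)^2 .$$

Summing over the $2\kappa$ coordinates, we obtain

$$\frac1\kappa\sum_c\|\omega^c\|^2\preceq6W(\hat R)+26\kappa E(\hat R)+2\kappa\sum_cE(R_c).$$

Divide by $2g$ and use $g\ge26$. This gives (12). □

### 5.5 Constructing the Roots

Assume that $x$ and $y$ are affine in the variables, and that their intended values satisfy $x_1\ge\dots\ge x_n$ and $y_1\le\dots\le y_n$.

Let $D_a=[2^a,2^{a+1})$. For $0\le a,b<L$, the *box* $(a,b)$ is $D_a\times D_b$. Its sides are $I=2^a$ and $J=2^b$. Each box has output variables with intended values

$$\rho_i^{(b)}=\frac1J\sum_{j\in D_b}(x_i-y_j)_+,\qquad\sigma_j^{(a)}=\frac1I\sum_{i\in D_a}(x_i-y_j)_+ .$$

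Write $W_{ab}=J\|\rho\|^2+I\|\sigma\|^2$ for its output energy. For indices in $D_L$, set $\rho_i^{(b)}=\sigma_j^{(a)}=0$, and adopt the conventions $x_i=-\infty$ and $y_j=+\infty$.

A box with $\min(I,J)<g$ is *treated directly*. This means that we introduce a gate $T_{ij}$ for each of its differences $x_i-y_j$, set the outputs equal to the row and column means of $T$, and put $A=\|T\|^2$. Then $A$ bounds the loss of the box on $P$, with equality at intended points. By Cauchy–Schwarz,

$$A\succeq W/6 ,\tag{13}$$

where $W$ is the output energy. The single core pair of a merged record of size one is treated directly in the same way.

Every other box receives a root $R=(X,Y,\lambda)$ with cores $D_a$ and $D_b$:

$$\begin{aligned}\lambda&=\text{the mean of }\rho_i^{(b-2)}\text{ over }i\in D_{a-2},\\ X_i&=\rho_i^{(b-2)}&&(i\in D_{a-1}\cup D_a\cup D_{a+1}),\\ Y_j&=\lambda-\sigma_j^{(a-2)}&&(j\in D_{b-1}\cup D_b\cup D_{b+1}).\end{aligned}$$

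We impose the order and range conditions of Definition 2. With one more variable $\tau$, we also impose

$$X_i-x_i\ge\tau\ge Y_j-y_j\qquad(i\in D_a,\ j\in D_b).\tag{14}$$

Thus $f(R)$ is at least the loss of the box throughout $P$. The outputs of the root are those of its box.

**Lemma 4.** *The intended points satisfy these constraints for a suitable $\tau$. For all indices of a root, they also satisfy*

$$x_i-y_j\le X_i-Y_j\le(x_i-y_j)_+ .\tag{15}$$

*Moreover, with $k=\min(I,J)$ for each root,*

$$\sum_{\mathrm{roots}}kE(R)\preceq164\sum_{\mathrm{boxes}}W_{ab}.\tag{16}$$

**Proof.** The intended values of $\rho_i^{(b-2)}$ and $\sigma_j^{(a-2)}$ are nonnegative and nonincreasing in their indices. The intended value of $\lambda$ is also the mean of $\sigma_j^{(a-2)}$ over $D_{b-2}$. These facts give the order and range conditions.

The difference $X_i-Y_j$ is the average, over $i'\in D_{a-2}$ and $j'\in D_{b-2}$, of

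$$(x_i-y_{j'})_++(x_{i'}-y_j)_+-(x_{i'}-y_{j'})_+ .$$

Here $x_i\le x_{i'}$ and $y_j\ge y_{j'}$. If $x_{i'}\le y_{j'}$, the expression is zero and $x_i-y_j\le0$. Otherwise it equals

$$\max(x_i-y_j,\ x_i-x_{i'},\ y_{j'}-y_j,\ y_{j'}-x_{i'}),$$

and the last three arguments are nonpositive. This proves (15), and hence the existence of $\tau$.

For (16), the vector $Y$ has $7J/2$ entries, so

$$\begin{aligned}kE(R)&\preceq J\sum_i(\rho_i^{(b-2)})^2+2I\sum_j(\sigma_j^{(a-2)})^2+8IJ\lambda^2\\ &\preceq4\sum_{|a'-a|\le1}W_{a',b-2}+8\sum_{|b'-b|\le1}W_{a-2,b'}+128\,W_{a-2,b-2}.\end{aligned}$$

Terms for boxes that do not exist are zero. After summing over the roots, each box has coefficient at most $12+24+128=164$. □

By (15), $(X_i-Y_j)_+=(x_i-y_j)_+$ at intended points. A root therefore has the same intended loss and outputs as its box. We split it using the largest $\kappa\in\{1,g,g^2,\dots\}$ with $g\kappa\le k$. The hypotheses of Lemma 2 hold, and $k<g^2\kappa$.

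### 5.6 Coloring the Children

The child $R_{\alpha\beta}$ of a root receives the color

$$(\alpha-\beta,\ \alpha\bmod8).$$

All children of the same size and color are merged, whichever boxes they come from. A merged record of size $g\kappa$ and color $(t,\pi)$ is split into children of size $\kappa$. Its child $R_{\alpha\beta}$, where $0\le\alpha,\beta<g$, receives the color

$$(gt+\alpha-\beta,\ \alpha\bmod8).$$

**Lemma 5.** *There are $O(n/\kappa)$ colors of size $\kappa$. At each intended point, at most one child of each size and color is nonzero.*

**Proof.** Fix an intended point. Imagine splitting the roots recursively without merging or shifting indices. Each resulting record of size $\kappa$ has its own position $(\alpha,\beta)$, namely its pair of core blocks in the full grid. Give it the color $(\alpha-\beta,\alpha\bmod8)$. Since $8$ divides $g$, these colors obey the rule above. Thus every color of the construction is the color of some position, and there are at most $16\cdot2^L/\kappa$ of them.

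All these unmerged records satisfy

$$X_i>Y_j\Rightarrow x_i>y_j,\qquad X_i<Y_j\Rightarrow x_i<y_j .$$

For roots this follows from (15). Children inherit it because their entries arise from one nondecreasing map.

Suppose that the record at $(\alpha,\beta)$ is nonzero. Then the interval (3) of its parent has positive length, so

$$\bar X_{\alpha-2}>\bar Y_{\beta-2},\qquad\bar X_{\alpha+2}<\bar Y_{\beta+2}.$$

Comparing each mean with an extreme entry of its block gives

$$x_{(\alpha-2)\kappa}>y_{(\beta-2)\kappa},\qquad x_{(\alpha+3)\kappa-1}<y_{(\beta+3)\kappa-1}.$$

Two distinct positions of the same color can be labeled so that $\alpha'-\alpha=\beta'-\beta\ge8$. If both records were nonzero, then

$$x_{(\alpha'-2)\kappa}\le x_{(\alpha+3)\kappa-1}<y_{(\beta+3)\kappa-1}\le y_{(\beta'-2)\kappa}<x_{(\alpha'-2)\kappa},$$

which is impossible. So at most one unmerged record of each size and color is nonzero.

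Finally, use induction on decreasing size. A nonzero merged record equals its only nonzero member, and the children of a zero record are zero. Hence the nonzero children of the actual construction are exactly the nonzero unmerged records, with the same colors. □

## 6 Theoretical Analysis

We first assemble the construction and count its constraints. We then show that the count is optimal for a bounded number of grades.

### 6.1 Size of the Formulation

**Theorem 1.** *Let a query have $n$ documents and $G\ge2$ distinct grades, with $\nu$ documents outside a largest grade. Its loss $\ell$ has a formulation with $O(n\log(\nu+1)\log G)$ variables and inequalities.*

**Proof.** We first show that $F$ has a formulation of size $O(n\log(n+1))$ when $x,y\in\mathbb R^n$ and $n=2^L-1$.

*Sorting.* Pass each of $x$ and $y$ through a sorting network with $O(n\log n)$ comparators [15]. As in [8], relax a comparator with inputs $(t,t')$ to have outputs $(t'+\gamma,\ t-\gamma)$, where $\gamma$ is a gate for $t-t'$. The intended outputs are the maximum and the minimum.

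On $P$, the input pair is a convex combination of the output pair and its transposition. The function $F$ is convex and is symmetric within each of its two vector arguments. So no comparator decreases $F$, and $F$ is unchanged at intended points. Apply Section 5 to the outputs of the two networks. Lemma 5 permits the use of Lemma 3 for every color.

*Exactness.* Let $Q$ be the sum of all quadratics $A$ from splitting or direct treatment and all quadratics $M$ from merging. Start with (14), and apply (4) and (11) in order of decreasing size. This shows that $Q\ge F$ on $P$. Every inequality is an equality at the intended points.

*Convexity.* Add (5) for every split record, (12) for every merged record, and (13) for every direct treatment. Each child has exactly one parent and belongs to exactly one merged record. The terms match as follows.

- The energy $2\kappa E(R_c)$ of a child appears on the right of (5) and on the left of (12).
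- Its term $\|\omega^c\|^2$ has coefficient $1/(2k)$ on the left of (5) and $1/(2g\kappa)$ on the right of (12). The first is at most the second, since $k\ge g\kappa$.
- The term $W(\hat R)/6$ of a merged record appears on the right of (5) or (13), and on the left of (12).
- A merged record of size $\kappa>1$ has $(2880\kappa/g)E(\hat R)$ on the left of (5), and $(\kappa/2)E(\hat R)$ on the right of (12). The first coefficient is the smaller one.

After cancellation, we are left with

$$Q+\frac{2880}g\sum_{\mathrm{roots}}kE(R)\ \succeq\ \frac16\sum_{\mathrm{boxes}}W_{ab}.$$

Since $6\cdot2880\cdot164<2^{22}=g$, inequality (16) gives $Q\succeq0$. Lemma 1(c) now yields a formulation of $F$.

*Size.* The boxes treated directly contain $O(gn)$ pairs in total. Building and splitting a root costs $O(IJ/\kappa)=O(g^2\max(I,J))$, and

$$\sum_{0\le a,b<L}\max(2^a,2^b)=O(L2^L).$$

For each size $\kappa$ there are $O(n/\kappa)$ merged records, and each costs $O(g\kappa)$ to split or treat directly. There are at most $L$ sizes. The cost of merging is $O(\kappa)$ per child, which is absorbed by the cost of creating that child. Since $g$ is a constant, the total is $O(n\log(n+1))$.

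*General queries.* Shorter vectors can be padded with auxiliary variables. The added terms of $F$ are nonnegative, and they all vanish when the added entries of $x$ are small and those of $y$ are large.

If the two vectors have lengths $n_1\ge n_2\ge1$, cut the longer one into $\lceil n_1/n_2\rceil$ parts of length at most $n_2$. Adding the resulting formulations gives size $O(n_1\log(n_2+1))$.

Finally, bisect the ordered set of grades recursively. This writes $\ell$ as a sum of functions $F$, each comparing a lower group of grades with a higher group. Each document occurs in at most $\lceil\log_2G\rceil$ of them. In each comparison, one side excludes the chosen largest grade and so has at most $\nu$ documents. The claimed bound follows. □

### 6.2 Optimality of the Size

**Theorem 2.** *Suppose that two distinct grades of a query contain $n_1$ and $n_2$ documents. Every formulation of $\ell$ has size at least*

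$$n_1\log_2(n_2+1).$$

*There is also a choice of $n+1$ binary features for which the same bound holds for $w\mapsto\ell(s(w))$ on the ball $\|w\|_1\le2$.*

**Proof.** We first show that a function with a formulation of size $N$ agrees with at most $2^N$ distinct polynomials on nonempty open subsets of its domain.

Fix a subset $\mathcal T$ of the inequalities. Turn them into equations, discard the other inequalities, and minimize $Q(s,\cdot)$. The optimality conditions are linear in $(s,\zeta)$. Hence the set of $s$ for which a minimum is attained is empty or an affine space. On this space a minimizer can be chosen affinely, and the minimum is a quadratic $q_{\mathcal T}(s)$.

Given $s$ in the domain, take an optimal point of the original formulation, and let $\mathcal T$ be its set of tight inequalities. The point is a local minimizer of the problem just described. By convexity it is a global minimizer, so $\varphi(s)=q_{\mathcal T}(s)$.

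If $\varphi$ equals a polynomial on a nonempty open set, then some $\mathcal T$ occurs on a subset of positive measure. That polynomial must be $q_{\mathcal T}$. There are only $2^N$ choices of $\mathcal T$.

Now let $s^0$ be the indicator vector of the higher of the two chosen grades. All $n_1n_2$ hyperplanes $s_i-s_j=1$ between these grades pass through $s^0$. Near $s^0$, give distinct scores to the $n_2$ documents of one grade. Each document of the other grade then has $n_2$ distinct breakpoints, and its score can be placed independently in any of the $n_2+1$ resulting intervals. A small perturbation avoids the hyperplanes of all other pairs.

We obtain $(n_2+1)^{n_1}$ open sets, arbitrarily close to $s^0$, on each of which $\ell$ is a polynomial. These polynomials are distinct, because $\partial^2\ell/\partial s_i\partial s_j$ equals $-2$ when the pair has positive loss and equals zero otherwise. Hence $2^N\ge(n_2+1)^{n_1}$.

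For the last assertion, use one indicator feature for each document and the additional feature $s^0$. Then

$$s(w)=(w_1,\dots,w_n)+w_{n+1}s^0 .$$

The same distinct polynomials occur near $w=(0,\dots,0,1)$, which is interior to the ball. □

**Corollary 1.** *For a query with between two and five grades, the minimum size of a formulation of $\ell$ is $\Theta(n\log(\nu+1))$. If every query has at most five grades, problem (1) is equivalent, with the same optimal value and optimal models, to a convex quadratic program with*

$$O\Big(m+\sum_qn_q\log(\nu_q+1)\Big)$$

*inequalities.*

**Proof.** The two largest grades have $n_1\ge n/5$ and $n_2\ge\nu/4$ documents, so Theorems 1 and 2 match. For (1), substitute $s_q(w)$ into the formulation of each query that has a comparable pair. The $\ell_1$-ball requires another $2m+1$ inequalities. □

## 7 Discussions

Three points delimit these results.

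1) The coupling between auxiliary variables is essential. Suppose that $\ell$ is written as a quadratic plus a sum of squared hinges of affine functions, as in [1]. Each summand changes the Hessian across at most one hyperplane, whereas $\ell$ changes it across one hyperplane per pair. So selecting or reweighting pairs cannot save a single term in an exact representation of this form.

2) Our bounds concern the size of a formulation. The constant in Theorem 1 is far too large for current benchmark queries, and we have not tried to optimize it. We make no claim about running time, and the iteration bound of FenchelRank is unaffected.

3) The bounds match when the number of grades is bounded. If all $n$ grades are distinct, Theorem 1 gives $O(n\log^2n)$. We do not know whether the second logarithm is necessary.

## 8 Conclusion

The primal-dual formulation of sparse learning-to-rank in [1] uses one constraint, or one multiplier, for each document pair. For queries with at most five grades, we have shown that the optimal number for an exact convex quadratic program is $\Theta(n\log(\nu+1))$. The upper bound comes from merging parts of the pair grid that cannot be nontrivial at the same time, and from using the curvature of the loss to keep the program convex. The lower bound shows that no such program can improve on this by more than a constant factor.
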